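\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Asymptotic normality of the Gini cograduation slope estimator
by means of a pairing of the observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the regression model
$$Y_i=\alpha+\beta\,x_i+\epsilon_i \qquad i=1,\ldots,N$$
with iid errors, let $\tilde\beta$ be the slope at which Gini's cograduation
index between the residuals and the $x_i$'s changes sign. Cifarelli found the
limit laws of the index and of $\tilde\beta$ through the theory of contiguity.
An elementary proof of both is given here. Observation $i$ is paired with
observation $N+1-i$; given the unordered pairs, the index is a weighted sum of
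independent signs, at every trial slope. Only Chebyshev's inequality and the
central limit theorem for bounded independent variables are then needed from
probability theory. The assumptions of finite Fisher information and full
support, and Noether's condition on the $x_i$'s, are dropped.
\end{abstract}

\section{Introduction and summary}

The observations studied in this paper follow the model
$$Y_i=\alpha+\beta\,x_i+\epsilon_i \qquad i=1,\ldots,N,\quad N\geq 2,$$
in which
\begin{enumerate}
\item[a)] the design points $x_1<\cdots<x_N$ are given, and may change with $N$;
\item[b)] the errors $\epsilon_i$ are iid, with a distribution function $F$ and
a density $f$ which do not change with $N$;
\item[c)] the slope $\beta$ is to be estimated, $\alpha$ being a nuisance
parameter.
\end{enumerate}

An estimate which resists outliers is obtained by looking for the value of $b$
at which a rank correlation between $Y_i-bx_i$ and $x_i$ changes sign.
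Kendall's $\tau$ leads to the estimator of Theil ([1]) and Sen ([2]). Cifarelli
([3]) used Gini's cograduation index $G(\underline Y;b)$; related estimators
were later studied by Borroni and Cifarelli ([4]). The main result of [3],
contained in its Theorems 2 and 3, gives the limit law of $G$ at slopes close to
$\beta$ and, from it, the asymptotic normality of the resulting estimator
$\tilde\beta$. All the efficiency comparisons of that paper depend on it.

The proof in [3] has four stages. At the true slope, $G$ is approximated by a
sum of independent variables; the error is split into four terms, which are
handled through the joint laws of ranks and order statistics. A quadratic
expansion of the log-likelihood ratio is then quoted. Next, a bivariate limit
theorem for $G$ and the log-likelihood ratio is proved. Finally, Le Cam's third
lemma ([5]) carries the result to neighbouring slopes.

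At the true slope other methods are available. The limit law of $G$ in that case
is due to Cifarelli and Regazzini ([6]). It also follows from Hoeffding's
combinatorial central limit theorem ([7]), which Diaconis and Graham ([8])
applied to the closely related footrule of Spearman. Xia, Guan and Xu ([9])
treated the footrule under independence by Donsker classes and projection; a
review of both indices is found in [10]. Such results can replace the first
stage above, but the passage to neighbouring slopes, where the ranks are not
uniformly distributed, still has to be made. H\'ajek ([11]) avoided contiguity
by means of a variance inequality and a projection argument. His theorems
concern statistics $\sum c_i\,a(R_i)$, and $G$ is not of this product form.

The proof given here works at the neighbouring slope from the start. The score
which $G$ assigns to position $i$ is the opposite of the one it assigns to
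position $N+1-i$. Suppose that, for each such pair of positions, the two
residuals are revealed, but not which is which. The empirical distribution
function is then known, and only one independent sign per pair remains random.
This holds even if the residuals have different distributions. As a consequence,
mere consistency of the empirical distribution function allows it to be replaced
by $F$, and a sum of bounded independent variables is left. No likelihood
expansion, bivariate limit, combinatorial limit theorem or weak convergence of
processes is involved.

Several ingredients are borrowed. The approximating sum, and the identity which
brings out the function $\psi$ below, are those of [3]. Conditioning on the
whole ordered sample is H\'ajek's classical way of comparing a rank statistic
with such a sum in the iid case ([5], chapter V). Exchanging observations within
pairs is the familiar device of symmetrization ([12], chapter II). The passage
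from the index to the estimator follows, as in [3], Hodges and Lehmann ([13]).
The contribution of this paper is to use the pairs $(i,N+1-i)$, with slightly
biased signs, in place of both the order statistic computations and contiguity.

Section 2 fixes the notation. Section 3 gives a short proof that $G$ is monotone
in $b$, so that no result of [3] has to be assumed. Section 4 states the limit
law of $G$ and deduces that of $\tilde\beta$. The Appendix contains the pairing
argument and the proof of the limit law of $G$. Theorems 1, 2 and 3 are numbered
as their counterparts in [3].

\section{Setting of the problem}

Throughout, $i'=N+1-i$, $t^+=\max(t,0)$, $\|g\|=\int|g|$, and $\Phi$ is the
standard normal distribution function. Sums without a stated range run from $1$
to $N$.

For $\underline y\in\mathbb R^N$, let $B$ be the finite set of the slopes
$(y_j-y_i)/(x_j-x_i)$, $i<j$. If $b\notin B$, the residuals $y_i-bx_i$ are
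distinct. Denoting their ranks by $R_i(b)$, Gini's index is
\begin{equation}\label{G}
G(\underline y;b)=\frac2D\sum_i\bigl\{|i'-R_i(b)|-|i-R_i(b)|\bigr\},
\end{equation}
with $D=N^2$ for even $N$ and $D=N^2-1$ for odd $N$. This step function of $b$
is extended to $B$ by right continuity. It equals $1$ to the left of $B$ and
$-1$ to the right of $B$, so that both terms are finite in the definition
\begin{equation}\label{est}
\tilde\beta=\tfrac12\bigl[\sup\{b:G(\underline Y;b)>0\}
+\inf\{b:G(\underline Y;b)<0\}\bigr].
\end{equation}

The design enters through
$$\bar x=\frac1N\sum_i x_i,\qquad T=\Bigl(\sum_i(x_i-\bar x)^2\Bigr)^{1/2},
\qquad c_i=\frac{x_i-\bar x}{T},$$
which satisfy
\begin{equation}\label{c}
\sum_i c_i=0,\qquad \sum_i c_i^2=1,\qquad \sum_i|c_i|\leq\sqrt N,
\end{equation}
and through the functions
\begin{equation}\label{psi}
\psi_N(v)=\frac1{N^{3/2}T}\sum_{i=1}^{[Nv]}(x_i-\bar x)(Nv-i)
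=\frac1{\sqrt N}\sum_i c_i\Bigl(v-\frac iN\Bigr)^+\qquad 0\leq v\leq1 .
\end{equation}
By (\ref{c}), $|\psi_N|\leq1$.

\section{Monotonicity of $G(\underline Y;b)$}

\begin{theorem}\label{t1}
If $\underline y\in\mathbb R^N$ and $b<b_1$, then
$G(\underline y;b)\geq G(\underline y;b_1)$.
\end{theorem}

\begin{proof}
By right continuity, one may take $b,b_1\notin B$. For integers
$1\leq i,r\leq N$,
$$|i-r|=2\max(i,r)-i-r,\qquad
\max(i,r)=N+1-\sum_k\ind\{i\leq k,\ r\leq k\}.$$
Since $\sum i'=\sum i$, substitution in (\ref{G}) gives
$$G(\underline y;b)=\frac4D\sum_k\ \sum_{i\in A_k(b)}
\bigl(\ind\{i\leq k\}-\ind\{i'\leq k\}\bigr),
\qquad A_k(b)=\{i:R_i(b)\leq k\}.$$
Let $i\in A_k(b)\setminus A_k(b_1)$ and $j\in A_k(b_1)\setminus A_k(b)$. Then
$y_j-y_i-t(x_j-x_i)$ is positive at $t=b$ and negative at $t=b_1$, whence $j>i$.
Both sets have $k$ elements, so $A_k(b_1)$ arises from $A_k(b)$ by replacing
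some indices with larger ones. The summand is non increasing in $i$, and
therefore none of the inner sums can increase.
\end{proof}

\section{The asymptotic distributions of $G$ and $\tilde\beta$}

The limit law of the index comes first; it is established in the Appendix.

\begin{theorem}\label{t2}
Suppose that
\begin{enumerate}
\item[i)] $f$ is absolutely continuous and $\int|f'|<\infty$;
\item[ii)] $\psi(v)=\lim_{N\to\infty}\psi_N(v)$ exists for $0\leq v\leq1$,
\end{enumerate}
and put
$$C=\int_{-\infty}^{+\infty}\bigl[\psi(1-F(y))-\psi(F(y))\bigr]\,f'(y)\,dy .$$
Then, for all real $b$ and $z$,
$$\lim_{N\to\infty}
P\Bigl\{\sqrt N\,G\Bigl(\underline Y;\beta+\frac bT\Bigr)\leq z\Bigr\}
=\Phi\Bigl(\frac{z-4bC}{\sqrt{2/3}}\Bigr).$$
\end{theorem}

\noindent{\em Remark.}
With $\alpha=\beta=0$ and $\sigma_{12}=4bC$, this is the conclusion of Theorem 2
of [3]. Condition i) is assumed there, and condition ii) is implicit in the
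definition of $\sigma_{12}$. Three further assumptions of [3] are not needed:
that $f$ has support $\mathbb R$, that it has finite Fisher information, and
that $T^2/\max_i(x_i-\bar x)^2\to\infty$. For instance, the density $(1-|y|)^+$
satisfies i) and violates the first two.

\begin{theorem}\label{t3}
Under conditions i) and ii), one has $C\leq0$ and, for every real $b$,
$$\lim_{N\to\infty}P\{T(\tilde\beta-\beta)\leq b\}
=\Phi\bigl(-\sqrt{24}\,C\,b\bigr).$$
In particular, when $C\neq0$, the limit law of $T(\tilde\beta-\beta)$ is normal
with mean $0$ and variance $1/(24\,C^2)$.
\end{theorem}

\begin{proof}
By Theorem \ref{t1}, the supremum in (\ref{est}) does not exceed the infimum. If
$G(\underline Y;t)<0$, the infimum is at most $t$. If $G(\underline Y;t)>0$, the
supremum exceeds $t$, by right continuity. Hence
$$P\{G(\underline Y;t)<0\}\leq P\{\tilde\beta\leq t\}
\leq P\{G(\underline Y;t)\leq0\}.$$
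Take $t=\beta+b/T$. As the limit law in Theorem \ref{t2} is continuous, both
bounds tend to $\Phi(-4bC/\sqrt{2/3})=\Phi(-\sqrt{24}\,Cb)$. A limit of
distribution functions is non decreasing in $b$, which forces $C\leq0$.
\end{proof}

In [3] the argument of $\Phi$ is printed as $-b/\sqrt{1/(24\,C^2)}$, where the
root has to be taken with the sign of $C$. The asymptotic variance
$1/(24\,T^2C^2)$ of $\tilde\beta$ stated there is the one obtained above.

\section*{Appendix}

Theorem \ref{t2} will be derived from three lemmas. The first one removes the
ranks; the other two give the fluctuation and the mean of the remaining sum. Put
$$u_i=\frac{i}{N+1},\qquad h(u,v)=|1-u-v|-|u-v|\qquad 0\leq u,v\leq1 .$$
Then $u_{i'}=1-u_i$ and
\begin{equation}\label{h}
|h|\leq1,\qquad |h(u,v)-h(u,w)|\leq2|v-w|,\qquad
h(1-u,v)=h(u,1-v)=-h(u,v).
\end{equation}
For each $N$, let $Z_1,\ldots,Z_N$ be independent variables whose densities
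$f_1,\ldots,f_N$ may depend on $N$ and satisfy, for a fixed constant $K$,
\begin{equation}\label{near}
\sum_i\delta_i\leq K\sqrt N,\qquad\mbox{where}\quad\delta_i=\|f_i-f\| .
\end{equation}
Let $H(z)=(N+1)^{-1}\sum_j\ind\{Z_j\leq z\}$, so that $(N+1)H(Z_i)$ is almost
surely the rank of $Z_i$, and define
$$S_N=\frac1{\sqrt N}\sum_i h(u_i,F(Z_i)),\qquad
W_N=\frac1{\sqrt N}\sum_i\bigl[h(u_i,H(Z_i))-h(u_i,F(Z_i))\bigr].$$

\begin{lemma}\label{l1}
Under (\ref{near}), $W_N\to0$ in probability.
\end{lemma}

\begin{proof}
First, $\Delta=\sup_z|H(z)-F(z)|$ tends to $0$ in probability. Indeed, $H(z)$
has variance at most $1/N$ and mean within $(1+K\sqrt N)/(N+1)$ of $F(z)$, so it
tends to $F(z)$ in probability. Moreover, if $F(z_k)=k/m$ for $0<k<m$,
monotonicity gives $\Delta\leq\max_k|H(z_k)-F(z_k)|+1/m$, with $m$ arbitrary.

Now, for $i\leq N/2$, put
$$U_i=\max(Z_i,Z_{i'}),\qquad L_i=\min(Z_i,Z_{i'}),\qquad
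s_i={\rm sign}(Z_i-Z_{i'}).$$
Let $\mathcal A$ be the $\sigma$-field generated by all the $(U_i,L_i)$ and, for
odd $N$, by the unpaired variable $Z_{(N+1)/2}$. The function $H$, and hence
$\Delta$, is determined by $\mathcal A$. Different pairs are independent of each
other and of the unpaired variable, so the signs $s_i$ are conditionally
independent given $\mathcal A$, with means $\theta_i=\E(s_i\mid U_i,L_i)$.

On the half-plane $y>z$, the density of $(U_i,L_i)$ is $p+q$, where
$p=f_i(y)f_{i'}(z)$ corresponds to $s_i=1$ and $q=f_i(z)f_{i'}(y)$ to $s_i=-1$.
Thus $\theta_i=(p-q)/(p+q)$. Comparing both $p$ and $q$ with $f(y)f(z)$, one
gets
\begin{equation}\label{bias}
\E|\theta_i|=\iint_{y>z}|p-q|\,dy\,dz
\leq\iint_{\mathbb R^2}|f_i(y)f_{i'}(z)-f(y)f(z)|\,dy\,dz
\leq\delta_i+\delta_{i'} .
\end{equation}

Let $g_i(z)=h(u_i,H(z))-h(u_i,F(z))$. By (\ref{h}), $|g_i|\leq2\Delta$ and
$g_{i'}=-g_i$; in particular, the unpaired term of $W_N$ vanishes. Collecting
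the other terms in pairs,
$$W_N=\frac1{\sqrt N}\sum_{i\leq N/2}s_i\,\bigl[g_i(U_i)-g_i(L_i)\bigr].$$
The brackets are $\mathcal A$-measurable and at most $4\Delta$ in absolute
value. Given $\mathcal A$, the standard deviation of $W_N$ is therefore at most
$4\Delta$, and its mean is at most $4\Delta N^{-1/2}\sum_{i\leq N/2}|\theta_i|$
in absolute value. Hence
$$\E\bigl(|W_N|\bigm|\mathcal A\bigr)
\leq4\Delta\Bigl(1+\frac1{\sqrt N}\sum_{i\leq N/2}|\theta_i|\Bigr).$$
By (\ref{near}) and (\ref{bias}), the last factor has expectation at most $1+K$.
For $a,\eta>0$, Markov's inequality applied on the event
$\{\Delta\leq\eta\}\in\mathcal A$ yields
$$P\{|W_N|>a\}\leq P\{\Delta>\eta\}+\frac{4\eta\,(1+K)}{a}.$$
It remains to let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{l2}
Under (\ref{near}), the limit law of $S_N-\E S_N$ is normal with mean $0$ and
variance $1/6$.
\end{lemma}

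\begin{proof}
If $Z_i$ had density $f$, then $F(Z_i)$ would be uniform, and $h(u_i,F(Z_i))$
would have mean $0$, by (\ref{h}), and second moment $\int_0^1h^2(u_i,v)\,dv$.
As $|h|\leq1$, passing from $f$ to $f_i$ changes each of these moments by at
most $\delta_i$, and the variance by at most $2\delta_i$. So
$$\Var\,S_N=\frac1N\sum_i\int_0^1h^2(u_i,v)\,dv+O(N^{-1/2})
\ \longrightarrow\ \int_0^1\!\!\int_0^1h^2(u,v)\,du\,dv .$$
On $[0,\frac12]^2$ one has $h(u,v)=1-2\max(u,v)$. By the symmetries in
(\ref{h}), the double integral equals $4\int_0^{1/2}(1-2t)^2\,2t\,dt=1/6$. The
centred summands of $S_N$ are independent and bounded by $2/\sqrt N$, so
Lindeberg's central limit theorem applies.
\end{proof}

\begin{lemma}\label{l3}
Assume i) and ii), fix $b$, and let $f_i(z)=f(z+bc_i)$. Then (\ref{near}) holds
and $\E S_N\to2bC$.
\end{lemma}

\begin{proof}
From $f(z+t)-f(z)=t\int_0^1f'(z+wt)\,dw$ it follows that
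$\delta_i\leq|bc_i|\,\|f'\|$, so (\ref{c}) gives (\ref{near}) with
$K=|b|\,\|f'\|$. It also follows that
$$\rho(t):=\|f(\cdot+t)-f-tf'\|\leq|t|\int_0^1\|f'(\cdot+wt)-f'\|\,dw .$$
The last integral is bounded, and it tends to $0$ with $t$ because translation
is continuous in $L^1$. For every $\eta>0$ there is thus a constant $K_\eta$
such that $\rho(t)\leq\eta|t|+K_\eta t^2$ for all $t$. By (\ref{c}),
$$\frac1{\sqrt N}\sum_i\rho(bc_i)\leq\eta|b|+\frac{K_\eta b^2}{\sqrt N},$$
so the left side tends to $0$. Since $|h|\leq1$,
\begin{equation}\label{mean}
\E S_N=\frac1{\sqrt N}\sum_i\int h(u_i,F(z))\,
\bigl[f(z)+bc_if'(z)\bigr]\,dz+o(1).
\end{equation}
The terms in $f(z)$ cancel, because $\sum_ih(u_i,v)=0$ by (\ref{h}). For the
terms in $f'(z)$, the identity $|t|=2t^+-t$ gives
$$h(u,v)=2(1-v-u)^+-2(v-u)^++2v-1 .$$
Using (\ref{c}), (\ref{psi}) and $|u_i-i/N|\leq1/N$, one obtains, uniformly in
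$v$,
$$\frac1{\sqrt N}\sum_ic_i\,h(u_i,v)
=2\bigl[\psi_N(1-v)-\psi_N(v)\bigr]+O(1/N).$$
As $|\psi_N|\leq1$ and $f'$ is integrable, dominated convergence in (\ref{mean})
gives $\E S_N\to2bC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $Z_i=\epsilon_i-bc_i$. These variables are independent and have the
densities of Lemma \ref{l3}. They differ from the residuals
$Y_i-(\beta+b/T)x_i$ by a common constant, and so have the same ranks. By
(\ref{G}), almost surely,
$$\sqrt N\,G\Bigl(\underline Y;\beta+\frac bT\Bigr)
=\frac{2\sqrt N\,(N+1)}{D}\sum_ih(u_i,H(Z_i))
=\frac{2N(N+1)}{D}\,(S_N+W_N).$$
By Lemmas \ref{l1}, \ref{l2} and \ref{l3}, the limit law of $S_N+W_N$ is normal
with mean $2bC$ and variance $1/6$. The factor in front tends to $2$, so the
left side is asymptotically normal with mean $4bC$ and variance $2/3$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{0.2cm}

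[1] \textsc{H. Theil}, \textit{A rank-invariant method of linear and polynomial
regression analysis, I, II, III.} Nederl. Akad. Wetensch. Proc., \textit{53},
1950, pp. 386--392, 521--525, 1397--1412.

[2] \textsc{P. K. Sen}, \textit{Estimates of the regression coefficient based on
Kendall's tau.} J. Amer. Statist. Assoc., \textit{63}, 1968, pp. 1379--1389.

[3] \textsc{D. M. Cifarelli}, \textit{La stima del coefficiente di regressione
mediante l'indice di cograduazione di Gini.} Rivista di matematica per le
scienze economiche e sociali, \textit{1}, 1978, pp. 7--38. English translation:
\textit{Estimation of the regression slope by means of Gini's cograduation
index}, arXiv:1411.4809, 2014.

[4] \textsc{C. G. Borroni} and \textsc{D. M. Cifarelli}, \textit{Some
maximum-indifference estimators for the slope of a univariate linear model.}
J. Nonparametr. Stat., \textit{28}, 2016, pp. 395--412.

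[5] \textsc{J. H\'ajek} and \textsc{Z. \v{S}id\'ak}, \textit{Theory of rank
tests.} Academic Press, New York, 1967.

[6] \textsc{D. M. Cifarelli} and \textsc{E. Regazzini}, \textit{On a
distribution-free test of independence based on Gini's rank association
coefficient.} Recent Developments in Statistics, North-Holland, Amsterdam, 1977,
pp. 375--385.

[7] \textsc{W. Hoeffding}, \textit{A combinatorial central limit theorem.}
Ann. Math. Statist., \textit{22}, 1951, pp. 558--566.

[8] \textsc{P. Diaconis} and \textsc{R. L. Graham}, \textit{Spearman's footrule
as a measure of disarray.} J. Roy. Statist. Soc. B, \textit{39}, 1977,
pp. 262--268.

[9] \textsc{L. Xia}, \textsc{L. Guan} and \textsc{W. Xu}, \textit{Asymptotic
representations for Spearman's footrule correlation coefficient.}
arXiv:2505.01825, 2025.

[10] \textsc{C. Genest}, \textsc{J. Ne\v{s}lehov\'a} and \textsc{N. Ben
Ghorbal}, \textit{Spearman's footrule and Gini's gamma: a review with
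complements.} J. Nonparametr. Stat., \textit{22}, 2010, pp. 937--954.

[11] \textsc{J. H\'ajek}, \textit{Asymptotic normality of simple linear rank
statistics under alternatives.} Ann. Math. Statist., \textit{39}, 1968,
pp. 325--346.

[12] \textsc{D. Pollard}, \textit{Convergence of stochastic processes.}
Springer, New York, 1984.

[13] \textsc{J. L. Hodges} and \textsc{E. L. Lehmann}, \textit{Estimates of
location based on rank tests.} Ann. Math. Statist., \textit{34}, 1963,
pp. 598--611.

\endgroup
\end{document}
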